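# A SHORT CONVERGENCE PROOF FOR THE METHOD OF «CLEFT-OVERSTEP» BY PERPENDICULAR DIRECTION

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Consider the problem

$$\text{minimize } J(u),\qquad u\in E^n,$$

where $J$ has a Lipschitz gradient on the Euclidean space $E^n$. Nguyen Van Manh and Bui Minh Tri [1] introduced for it the algorithm of «cleft-overstep» by perpendicular direction. When the trial step $\varepsilon$ is small enough, they obtain the following results:

- the gradients tend to zero if $J$ is bounded from below;
- the error is $O(1/k)$ if $J$ is convex with a bounded level set;
- the error decreases geometrically if $J$ is strongly convex.

This note gives a shorter, self-contained proof, with the same constants and a wider range of $\varepsilon$.

The proof in [1], the only one I know for this algorithm, estimates the length of the direction and the slope along it separately. The general theory of gradient-related methods likewise starts from two conditions, on angle and on scale (see [2]). Here no separate estimate of the length is needed. Perpendicularity gives an exact identity between length and slope, which replaces the longest computation of [1], its Lemma 1. One lemma remains in place of four, and no outside convergence result is used.

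The identity has an earlier source. Up to a positive factor, the direction of [1] is the shortest vector on the segment joining the negative gradient to the previous direction. Such vectors were used by Wolfe [3] and Lemaréchal [4], and the identity is a rescaling of their basic property; see also [5, 6]. The contribution here is to recognize this structure in [1] and use it. The passage from the lemma to the rates is classical [7, 8] and is written out in full.

The printed statements of [1] need two corrections, as the examples in §5 show. The restriction on $\varepsilon$, which appears there only inside the proof, must be a hypothesis. Also, the claim that cluster points *exist* for every $J$ bounded from below is false. We prove that they exist when the initial level set is bounded, and that they are critical points whenever they exist.

## 1. DESCRIPTION OF THE ALGORITHM

Throughout, $J$ is differentiable and $\|J'(u)-J'(v)\|\le L\|u-v\|$ on $E^n$, with $L>0$. This is the Lipschitz condition of [1, §1]. Put

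$$g^k=J'(u^k),\qquad J^*=\inf J,\qquad M(u^0)=\{u\mid J(u)\le J(u^0)\}.$$

Fix $\varepsilon,\varepsilon_1,\varepsilon_2\in(0,1)$. From an arbitrary $u^0\in E^n$ the algorithm constructs

$$u^{k+1}=u^k+\alpha_{k+1}S^k,\tag{1}$$

$$S^0=-g^0,\qquad S^k=-g^k+\beta_kS^{k-1}\quad(k\ge1),\tag{2}$$

$$\beta_k=0\ \ (k\in I_1),\qquad \beta_k=\frac{\langle g^k+S^{k-1},\,g^k\rangle}{\langle g^k+S^{k-1},\,S^{k-1}\rangle}\ \ (k\in I_2).\tag{3}$$

The set $I_2$ consists of the indices $k$ which are not multiples of $n$ and satisfy

$$\|S^{k-1}\|>\varepsilon_1\|g^k\|,\qquad |\langle g^k,S^{k-1}\rangle|\le\varepsilon_2\|g^k\|\,\|S^{k-1}\|.\tag{4}$$

All other indices $k\ge0$ belong to $I_1$. The step $\alpha_{k+1}$ is any number for which the «cleft-overstep» condition holds:

$$J(u^{k+1})\le J(u^k+\varepsilon S^k),\qquad \langle g^{k+1},S^k\rangle\ge0.\tag{5}$$

By (4) and (5), the denominator in (3) is positive. The algorithm stops at a critical point, so we consider sequences with $g^k\ne0$ for all $k$. In [1] the second inequality of (5) is strict, which makes this automatic. We need neither that strictness nor the ordering $\varepsilon_1>\varepsilon_2$ assumed there.

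The trial step is required to satisfy, for some $a>0$,

$$\varepsilon L\,(1+\varepsilon_1^{-2})\le\frac{2}{a+1}.\tag{6}$$

We keep the constants of [1] and their names:

$$A_3=\frac{1-\varepsilon_2^2}{1+\varepsilon_2/\varepsilon_1},\qquad A_4=\frac{a\,\varepsilon A_3}{a+1}.$$

The restriction imposed in [1, §4.3] is

$$\varepsilon\le\frac{2A_3}{A_2L(a+1)},\qquad A_2=1+(1/\varepsilon_1+\varepsilon_2)^2.\tag{7}$$

It implies (6), because $A_3<1$ and $A_2>1+\varepsilon_1^{-2}$.

(The above $A_3$ is the value derived in [1, §4.2]. The last formula there interchanges $\varepsilon_1$ and $\varepsilon_2$ in the denominator. For $\varepsilon_1>\varepsilon_2$ this gives a smaller constant, so that reading is covered as well.)

## 2. THE BASIC LEMMA

**LEMMA.** *Under (1)–(6), for every $k\ge0$,*

$$J(u^k)-J(u^{k+1})\ge A_4\|g^k\|^2.\tag{8}$$

## 3. CONVERGENCE AND ITS RATE

In both theorems $J'$ is Lipschitz with constant $L$, and $\{u^k\}$ is any sequence satisfying (1)–(6) with $g^k\neq0$ for all $k$.

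**THEOREM 1.** *If $J$ is bounded from below, then $g^k\to0$ and every cluster point of $\{u^k\}$ is a critical point of $J$. Cluster points exist if $M(u^0)$ is bounded.*

*If $J$ is convex and $M(u^0)$ is bounded, then $J(u^k)\to J^*$. If in addition $J$ has only one minimum point $u^*$, then $u^k\to u^*$.*

**THEOREM 2.** *If $J$ is convex and $M(u^0)$ has finite diameter $D$, then*

$$0<J(u^k)-J^*\le\frac{D^2}{A_4}\cdot\frac1k\qquad(k\ge1).\tag{9}$$

*If $J$ is strongly convex with modulus $\chi>0$, that is,*

$$J(v)\ge J(u)+\langle J'(u),v-u\rangle+\frac{\chi}{2}\|v-u\|^2\qquad(u,v\in E^n),\tag{10}$$

*and $u^*$ is its minimum point, then $q=1-2\chi A_4$ lies in $(0,1)$, and for $k\ge0$*

$$0<J(u^k)-J^*\le(J(u^0)-J^*)\,q^k,\tag{11}$$

$$\|u^k-u^*\|^2\le\frac2\chi\,(J(u^0)-J^*)\,q^k.\tag{12}$$

## 4. PROOF OF THE LEMMA AND THEOREMS

### 4.1 Proof of the Lemma

Write $u,g,S,\beta$ for $u^k,g^k,S^k,\beta_k$, and let $\sigma=-\langle g,S\rangle$. We first show that

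$$\|S\|^2=(1+\beta)\sigma,\qquad \beta\le\varepsilon_1^{-2},\qquad \sigma\ge A_3\|g\|^2.\tag{13}$$

For $k\in I_1$ this is clear, since $\beta=0$ and $S=-g$.

For $k\in I_2$ put $d=S^{k-1}$. Formula (3) says that $S=-g+\beta d$ is perpendicular to $g+d$. Thus $\langle d,S\rangle=\sigma$, and

$$\|S\|^2=\langle -g+\beta d,\,S\rangle=(1+\beta)\sigma.$$

Let $p=\langle g,d\rangle$. By (4) and (5), we have $\|g\|\le\|d\|/\varepsilon_1$ and $0\le p\le\varepsilon_2\|g\|\|d\|\le(\varepsilon_2/\varepsilon_1)\|d\|^2$. Hence

$$\beta=\frac{\|g\|^2+p}{\|d\|^2+p}\le\varepsilon_1^{-2},\qquad \sigma=\|g\|^2-\beta p=\frac{\|g\|^2\|d\|^2-p^2}{\|d\|^2+p}\ge A_3\|g\|^2.$$

This proves (13). (The last estimate is the one found in [1, Lemma 2].)

The Lipschitz condition now gives, for $t\ge0$,

$$\frac{d}{dt}J(u+tS)\le-\sigma+tL\|S\|^2=-\sigma\,\bigl(1-tL(1+\beta)\bigr).\tag{14}$$

Integrating over $[0,\varepsilon]$ and using (5), (6) and (13), we get

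$$J(u^k)-J(u^{k+1})\ge\varepsilon\sigma\Bigl(1-\frac{\varepsilon L(1+\beta)}2\Bigr)\ge\frac{a\,\varepsilon\sigma}{a+1}\ge A_4\|g\|^2.\qquad\blacksquare$$

### 4.2 Proof of Theorem 1

Summing (8) gives $A_4\sum_k\|g^k\|^2\le J(u^0)-J^*$. So $g^k\to0$, and by continuity $J'$ vanishes at every cluster point. By (8) the sequence stays in $M(u^0)$, so it has cluster points when this set is bounded.

Let $J$ be convex and let $M(u^0)$ have finite diameter $D$. This set is then compact and contains a minimum point $u^*$. Put $\delta_k=J(u^k)-J^*$. Convexity gives

$$\delta_k\le\langle g^k,u^k-u^*\rangle\le D\|g^k\|,\tag{15}$$

so $\delta_k\to0$. Every cluster point is therefore a minimum point. If there is only one minimum point, the bounded sequence $\{u^k\}$ converges to it. $\blacksquare$

### 4.3 Proof of Theorem 2

Since $g^k\ne0$, we have $\delta_k>0$. By (8) and (15),

$$\frac1{\delta_{k+1}}-\frac1{\delta_k}=\frac{\delta_k-\delta_{k+1}}{\delta_k\delta_{k+1}}\ge\frac{A_4\|g^k\|^2}{\delta_k^2}\ge\frac{A_4}{D^2}.$$

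Summation gives $1/\delta_k\ge kA_4/D^2$, which is (9).

Assume (10). Taking $u=u^0$ shows that $M(u^0)$ is bounded, so $u^*$ exists. The right side of (10) is at least $J(u)-\|J'(u)\|^2/(2\chi)$. Taking $u=u^k$, $v=u^*$ therefore gives $\|g^k\|^2\ge2\chi\delta_k$. By (8),

$$0<\delta_{k+1}\le(1-2\chi A_4)\,\delta_k.$$

This proves $0<q<1$ and (11). Finally, (10) with $u=u^*$, $v=u^k$ reads $\frac\chi2\|u^k-u^*\|^2\le\delta_k$, and (12) follows. $\blacksquare$

**Remark (existence of steps).** The theorems hold for every admissible choice of steps. Such a choice exists when $M(u^0)$ is bounded. Indeed, $h(t)=J(u^k+tS^k)$ satisfies $h'(0)=-\sigma<0$, and $h(t)>h(0)$ for large $t$. A minimum point of $h$ on $(0,\infty)$ therefore exists and satisfies (5).

If $a>1$, the strict form of (5) can be met too. By (6) and (14), $h'<0$ on $[0,\varepsilon]$. So there is a first $b>\varepsilon$ with $h(b)=h(\varepsilon)$, and $h<h(\varepsilon)$ on $(\varepsilon,b)$. By the mean value theorem, $h'>0$ at some point of this interval.

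## 5. EXAMPLES

The following examples justify the two corrections mentioned in the Introduction and play no part in the proofs. In both, $n=1$, so that $S^k=-g^k$ for all $k$. In both, the second inequality of (5) is strict, as [1] requires.

**Example 1. A lower bound on $J$ does not ensure a cluster point.** Let $J(u)=-\cos u$ and $L=1$, and let $\varepsilon\in(0,1)$ satisfy (7). Define

$$t_0=1,\qquad t_{k+1}=t_k-\varepsilon\sin t_k,\qquad u^k=(-1)^k(2\pi k+t_k).$$

Then $0<t_k\le1$ and $S^k=(-1)^{k+1}\sin t_k$. Thus (1) holds with $\alpha_{k+1}=(|u^k|+|u^{k+1}|)/\sin t_k>0$. Moreover,

$$J(u^{k+1})=-\cos t_{k+1}=J(u^k+\varepsilon S^k),\qquad g^{k+1}S^k=\sin t_{k+1}\,\sin t_k>0.$$

All of (1)–(7) hold, but $|u^k|\to\infty$.

**Example 2. The condition $0<\varepsilon<1$ alone is not enough.** For any such $\varepsilon$, let $J(u)=u^2/\varepsilon$, $u^0=1$ and $\alpha_k=\varepsilon$. Then $u^k=(-1)^k$. The first inequality of (5) is an equality, and $g^{k+1}S^k=4/\varepsilon^2>0$. Thus (1)–(5) hold and $J$ is strongly convex, but neither cluster point is critical.
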